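# A short convergence proof for distributed stochastic gradient descent with quantized compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Mitra and Khisti stated a convergence bound for distributed stochastic gradient descent in which $K$ workers send quantized compressive measurements of their gradients. They assume a smooth objective that is bounded below, unbiased local gradients of bounded variance, and a bounded reconstruction error whose bias is at most a fraction $\mu<1$ of the gradient norm. Under these assumptions we give a short proof of their bound, based on one algebraic identity and no bias–variance decomposition. It holds for every number of iterations, provided that $K\geq 2$ or $\mu\geq 1/2$. In the remaining case, $K=1$ and $\mu<1/2$, we show that the stated bound is false in general, and the same proof gives a corrected constant that is sharp.*

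## 1 Introduction

In synchronous distributed stochastic gradient descent (SGD), $K$ workers send their gradients to a server in every iteration, which is expensive for large models. Mitra and Khisti proposed to reduce this traffic by quantized compressive sensing (QCS) [8]. One iteration of their method has three stages:

- Every worker multiplies its stochastic gradient by a measurement matrix and transmits the quantized result.
- The server reconstructs the $K$ gradients approximately.
- The server takes a step using the average of the reconstructions and broadcasts the new model.

Their main result [8, Theorem 1] states that $T$ iterations with learning rate $\gamma=1/(l'K\sqrt T)$ give

$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|\bar{\mathbf g}_t\|^2\right]\leq\frac1{\sqrt T}\left[\frac{l'K^2(f_0-f^*)+\|\boldsymbol\sigma\|^2+\beta}{1-\mu}\right].\tag{1}$$

Here $\bar{\mathbf g}_t$ is the true gradient, $l'$ the smoothness constant and $f_0-f^*$ the initial gap. The constants $\|\boldsymbol\sigma\|^2$, $\beta$ and $\mu$ bound the sampling variance, the squared reconstruction error and the relative bias. Section 4 gives the precise assumptions.

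Later schemes based on compressive sensing have been analysed under other error models [9, 11]. The work closest to (1) is the general theory of biased SGD. Bottou et al. and Demidovich et al. give short analyses, but the admissible learning rate shrinks as $\mu$ approaches 1 [3, 5]. Ajalloeian and Stich avoid this restriction by separating the update into bias and zero-mean noise [1]. Their result implies (1) for $K\geq2$, and it is the simplest earlier route to that case known to us. Our argument starts from an expansion that Ghadimi and Lan used for unbiased SGD [7].

This note makes two contributions under the assumptions of [8]. First, we prove (1) for all $T$ whenever $K\geq2$ or $\mu\geq1/2$, without separating bias from noise. Second, we show that (1) can fail in the only remaining case, and we determine the correct constant there.

## 2 Motivation

Let $\tilde{\mathbf g}_t$ be the averaged reconstruction. Smoothness bounds the progress of one step by a gain proportional to $\bar{\mathbf g}_t^T\tilde{\mathbf g}_t$ minus a loss proportional to $\|\tilde{\mathbf g}_t\|^2$. In [8] these two terms are estimated separately. The gain then carries a factor $1-\mu$ and the loss does not, so the step must be small compared with $1-\mu$. Indeed, the comparison of coefficients following Equation 20 of [8] requires

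$$(1-\mu)(K-1)\sqrt T\geq1,$$

which is not among the hypotheses.

The loss, however, contains a copy of the gain:

$$\|\tilde{\mathbf g}_t\|^2=2\,\bar{\mathbf g}_t^T\tilde{\mathbf g}_t-\|\bar{\mathbf g}_t\|^2+\|\tilde{\mathbf g}_t-\bar{\mathbf g}_t\|^2.\tag{2}$$

If the two inner products are merged before anything is estimated, the restriction disappears. The second moment of $\tilde{\mathbf g}_t$ never has to be bounded.

Controlling the squared length of a search direction by its inner product with the gradient is an old idea. It appears as a hypothesis for pseudogradient methods [10] and for biased compressors [2]. Here (2) supplies it with no added hypothesis.

## 3 Background

### 3.1 Compressive sensing

Compressive sensing represents a sparse vector $\mathbf x\in\mathbb R^d$ by $\mathbf\Phi\mathbf x$, where $\mathbf\Phi$ typically has far fewer than $d$ rows. For suitable $\mathbf\Phi$, the vector can be recovered by $\ell_1$ minimization [6].

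### 3.2 Quantized compressive sensing

In QCS the receiver sees only $\mathbf y=Q(\mathbf\Phi\mathbf x)$, where the quantizer $Q$ may keep as little as one bit per entry [4]. The decoder in [8] returns a vector $\widehat{\mathbf x}$ of least $\ell_1$ norm subject to $\|\mathbf y-\mathbf\Phi\widehat{\mathbf x}\|\leq\epsilon$. Throughout, $\|\cdot\|$ is the Euclidean norm. As in [8, Equation 7], it is a standing hypothesis that every transmitted vector is recovered with

$$\|\mathbf x-\widehat{\mathbf x}\|^2\leq\beta.\tag{3}$$

## 4 Proposed approach

### 4.1 Problem formulation

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and possibly non-convex, and fix a starting point $\mathbf w_0$. Write $f_t=f(\mathbf w_t)$ and $\bar{\mathbf g}_t=\nabla f(\mathbf w_t)$.

In iteration $t$, worker $k$ computes a stochastic gradient $\mathbf g_t^{(k)}$. From $Q(\mathbf\Phi^{(k)}\mathbf g_t^{(k)})$ the server recovers $\mathbf g_t^{(k)}-\mathbf n_t^{(k)}$, where $\|\mathbf n_t^{(k)}\|^2\leq\beta$ by (3). The update is

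$$\mathbf w_{t+1}=\mathbf w_t-\gamma\tilde{\mathbf g}_t,\qquad\tilde{\mathbf g}_t=\frac1K\sum_{k=1}^K\big(\mathbf g_t^{(k)}-\mathbf n_t^{(k)}\big).\tag{4}$$

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathbf w_t]$. The moment assumptions below are conditional on $\mathbf w_t$, as in [8, Equations 13 and 16]. No independence is assumed between workers, or between a gradient and its reconstruction error.

### 4.2 Convergence analysis

We use the four assumptions of [8].

**Assumption 1** *There is a constant $f^*$ with $f(\mathbf w)>f^*$ for all $\mathbf w$.*

**Assumption 2** *There are constants $l_1,\dots,l_d\geq0$ such that, for all $\mathbf w$ and $\mathbf u$,*

$$\big|f(\mathbf w+\mathbf u)-f(\mathbf w)-\nabla f(\mathbf w)^T\mathbf u\big|\leq\frac12\sum_{i=1}^d l_iu_i^2.$$

Set $l'=\max_i l_i$, taken to be positive. The right side is at most $\frac{l'}2\|\mathbf u\|^2$.

**Assumption 3** *There is a vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$ such that, for all $t$, $k$ and $i$,*

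$$\mathbb E_t\big[\mathbf g_t^{(k)}\big]=\bar{\mathbf g}_t,\qquad\mathbb E_t\big[(\mathbf g_t^{(k)}-\bar{\mathbf g}_t)_i^2\big]\leq\sigma_i^2.$$

**Assumption 4** *There is $\mu\in[0,1)$ such that the bias $\bar{\mathbf n}_t=\mathbb E_t\big[\frac1K\sum_k\mathbf n_t^{(k)}\big]$ satisfies $\|\bar{\mathbf n}_t\|\leq\mu\|\bar{\mathbf g}_t\|$ for all $t$.*

**Theorem 1** *Suppose that (3) and Assumptions 1–4 hold. Let $K,T\geq1$, $\gamma=\frac1{l'K\sqrt T}$ and $c=\min\{1-\mu,\frac12\}$. Then*

$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|\bar{\mathbf g}_t\|^2\right]\leq\frac1{\sqrt T}\left[\frac{l'K^2(f_0-f^*)+\|\boldsymbol\sigma\|^2+\beta}{Kc}\right].\tag{5}$$

*If $K\geq2$ or $\mu\geq\frac12$, then $Kc\geq1-\mu$, and so (1) holds.*

**Proof.** Put $a=l'\gamma\in(0,1]$ and $S=\|\boldsymbol\sigma\|^2+\beta$. By Assumptions 3 and 4, the bound (3) and the Cauchy–Schwarz inequality (applied in the second line to a sum of $2K$ vectors),

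$$\mathbb E_t\big[\bar{\mathbf g}_t^T\tilde{\mathbf g}_t\big]=\|\bar{\mathbf g}_t\|^2-\bar{\mathbf g}_t^T\bar{\mathbf n}_t\geq(1-\mu)\|\bar{\mathbf g}_t\|^2,\tag{6}$$

$$\mathbb E_t\|\tilde{\mathbf g}_t-\bar{\mathbf g}_t\|^2\leq\frac2K\sum_{k=1}^K\mathbb E_t\Big[\|\mathbf g_t^{(k)}-\bar{\mathbf g}_t\|^2+\|\mathbf n_t^{(k)}\|^2\Big]\leq2S.\tag{7}$$

Assumption 2 and the identity (2) give

$$\frac{f_t-f_{t+1}}\gamma\geq\bar{\mathbf g}_t^T\tilde{\mathbf g}_t-\frac a2\|\tilde{\mathbf g}_t\|^2=(1-a)\,\bar{\mathbf g}_t^T\tilde{\mathbf g}_t+\frac a2\|\bar{\mathbf g}_t\|^2-\frac a2\|\tilde{\mathbf g}_t-\bar{\mathbf g}_t\|^2.\tag{8}$$

Since $(1-a)(1-\mu)+\frac a2\geq c$, (6) and (7) show that the right side has conditional mean at least $c\|\bar{\mathbf g}_t\|^2-aS$. In particular $\mathbb E_t[f_{t+1}]\leq f_t+\gamma aS$, so every $f_t$ is integrable, by induction and Assumption 1. Taking expectations, averaging over $t<T$ and using $f_T>f^*$, we obtain

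$$c\,\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|\bar{\mathbf g}_t\|^2\right]\leq\frac{f_0-f^*}{\gamma T}+aS=\frac{l'K^2(f_0-f^*)+S}{K\sqrt T}.\qquad\blacksquare$$

For $K=1$ and $\mu<\frac12$, Theorem 1 gives (1) with denominator $\frac12$ in place of $1-\mu$. This change is necessary.

**Proposition 1** *Let $K=1$ and $0\leq\mu<\frac12$. If the denominator $Kc=\frac12$ in (5) is replaced by any $D>\frac12$, the bound fails at $T=1$ for an instance satisfying (3) and Assumptions 1–4. In particular, (1) fails for such an instance.*

**Proof.** Take $d=1$, $f(w)=w^2/2$, $l'=1$, $w_0=1$ and $f^*=-\delta$, where $0<\delta<D-\frac12$. Let the worker compute the exact gradient $1$, and let the server recover it exactly. For example, the decoder of Section 3.2 does so with $\Phi=1$ and the one-bit quantizer $Q(x)=(1+\epsilon)\operatorname{sign}(x)$. All hypotheses hold with $\sigma=\beta=0$. The left side of the bound is $1$, and the right side is $(\frac12+\delta)/D<1$. ∎

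### 4.3 Comparison with earlier proofs

Inequality (8) is a regrouping of Equation 2.8 of Ghadimi and Lan [7], and we do not claim it as new. In their unbiased setting the cross term has mean zero. What we observe is that, in the form (8), the bias enters through a single inner product with a non-negative coefficient, so that (6) is all that is needed to control it.

The route through Ajalloeian and Stich [1, Lemmas 2 and 3] also needs smoothness, the estimate (7) and a telescoping sum. Between these, it introduces the conditional mean $\mathbf m_t=\mathbb E_t[\tilde{\mathbf g}_t]$ and takes three steps:

- It decomposes $\mathbb E_t\|\tilde{\mathbf g}_t\|^2$ into $\|\mathbf m_t\|^2$ and the variance of $\tilde{\mathbf g}_t$.
- It needs a bound on that variance, which here comes from a second decomposition, that of the left side of (7).
- It raises the coefficient of $\|\mathbf m_t\|^2$ from $a/2$ to $1/2$ and completes a square to expose $\|\bar{\mathbf n}_t\|^2$.

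Our proof replaces these steps with the identity (2) and the one-line estimate (6). The saving is modest, since their argument is already short, but it also improves the conclusion. Their route gives (5) with $(1-\mu^2)/2$ in place of $c$. This is smaller than $c$ for every $\mu>0$, and it does not yield (1) when $K=1$ and $\mu\geq\frac12$. Their argument also uses the full norm of the bias, whereas ours applies Assumption 4 only to the component of the bias along $\bar{\mathbf g}_t$.

The analyses in [3, 5] also need only an inner-product condition for the linear term. They combine it with a second-moment bound, which here takes the form $\mathbb E_t\|\tilde{\mathbf g}_t\|^2\leq B\|\bar{\mathbf g}_t\|^2+C$, and they require $\gamma\leq(1-\mu)/(l'B)$. Like the proof in [8], they therefore miss values of $\mu$ close to 1 for any given $K$ and $T$.

## 5 Conclusion

Under the assumptions of Mitra and Khisti, their bound follows from two one-line moment estimates, one identity and a telescoping sum, for all $T$, whenever $K\geq2$ or $\mu\geq\frac12$. For $K\geq2$, the bound (5) is smaller than theirs by a factor of at least $K/2$. For a single worker with $\mu<\frac12$, the denominator $1-\mu$ must be replaced by $\frac12$ if the bound is to hold for all $T$. As in [8], the error bound (3) and Assumption 4 are hypotheses on the decoder, and we have not verified them for any particular family of measurement matrices.
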